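\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\epsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\m}{\mathfrak{m}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Leg}{Leg}
\DeclareMathOperator{\hk}{hk}
\DeclareRobustCommand{\sfir}{\genfrac[]{0pt}{}}

\title[A non-orientable bipartite Harer-Zagier formula]{On a bipartite Harer-Zagier formula\\ for non-orientable surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We extend the bipartite Harer-Zagier formula from orientable surfaces to all closed surfaces. One polygon with $n$ sides is glued, twists being allowed, to polygons of arbitrary prescribed sizes with $n$ sides in total. We obtain the generating function of the non-orientable genus in closed form, and a subtraction-free formula for the number of gluings with prescribed vertex degrees. The proofs rest on mixed moments of complex symmetric Gaussian matrices. We also count one-face constellations on all surfaces with any number of prescribed degree profiles, by means of an explicit signed sum.
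\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Harer and Zagier \cite{HZ} computed the Euler characteristic of moduli spaces of curves by solving a counting problem. Let $\e_g(k)$ be the number of pairings of the sides of a $2k$-gon that produce the orientable surface of genus $g$.

\begin{theorem}[Harer-Zagier \cite{HZ}]\label{thm:HZ}
For $k\geq1$,
\[\sum_{g\geq0}\e_g(k)N^{k+1-2g}=(2k-1)!!\sum_{i=0}^k2^i\binom ki\binom N{i+1}.\]
\end{theorem}

In the bipartite problem, one fixes a partition $\mu=(\mu_1,\dots,\mu_k)$ of $n\geq1$ and pairs the sides of one $n$-gon with the sides of $k$ further polygons, of sizes $\mu_1,\dots,\mu_k$. All polygons are oriented and all sides are labeled. Let $\e_g(\mu)$ be the number of pairings that give genus $g$ when no side is twisted. For $\mu=(M^k)$, Dubach and Mai \cite{DM} used the complex Ginibre ensemble to prove
\begin{equation}\label{eq:DM}
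\sum_{g\geq0}\e_g(M^k)N^{k(M-1)+1-2g}=\frac1{kM+1}\sum_{l=0}^k(-1)^l\binom klF^+_{kM+1}(N-lM),
\end{equation}
where $F^+$ is the rising factorial. The answer for general $\mu$ is known from character theory.

\begin{theorem}[Jackson \cite{Jackson}, Stanley \cite{Stanley}, Chen {\cite[Theorem 4.1]{Chen}}]\label{thm:or}
For $\mu\vdash n$ with $k$ parts,
\[T_\mu(N):=\sum_{g\geq0}\e_g(\mu)N^{n-k+1-2g}=n!\sum_{i\geq0}\binom N{i+1}[w^i]\prod_{a=1}^k\big((1+w)^{\mu_a}-w^{\mu_a}\big).\]
\end{theorem}

This paper removes the assumption that no side is twisted. A \emph{gluing} is a pairing as above, together with a choice of one of the two possible identifications for each pair of sides. There are $2^nn!$ gluings. The surface is orientable exactly when each of the $k$ polygons has all or none of its sides twisted. Let $\eta_g(\mu)$ be the number of gluings that give the non-orientable surface with $g$ cross-caps. By Euler's formula,
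\begin{equation}\label{eq:U}
U_\mu(N):=\sum_{\text{gluings}}N^{\#\text{vertices}}=2^kT_\mu(N)+\sum_{g\geq1}\eta_g(\mu)N^{n-k+1-g}.
\end{equation}

Our formulas are expressed through a few polynomials in three variables. Let $h_r$ be the complete homogeneous symmetric polynomial, with $h_r=0$ for $r<0$, and put
\begin{align*}
P_m&=u^m+v^m-2w^m,& A_m&=m\,h_{m-2}(u,v,w),\\
B_m&=m\,h_{m-3}(u,v,w),& D_m&=\tfrac m2\big(h_{m-2}(u,w)+h_{m-2}(v,w)\big).
\end{align*}
For a partition $\mu$, let $P_\mu=\prod_aP_{\mu_a}$ and $A_\mu=\sum_aA_{\mu_a}\prod_{b\neq a}P_{\mu_b}$. Define $B_\mu$ and $D_\mu$ by the same rule as $A_\mu$. Finally, let
\[H_{i,j}(N)=N(N+2)\cdots(N+2j)\cdot(N-1)(N-2)\cdots(N-i).\]

\begin{theorem}[Non-orientable generating function]\label{thm:main}
For every $\mu\vdash n$ with $k$ parts,
\[\sum_{g\geq1}\eta_g(\mu)N^{n-k+1-g}=n!\sum_{i,j\geq0}\frac{2^{j+1}\,j!}{(i+2j+2)!}\,\alpha_{i,j}(\mu)\,H_{i,j}(N),\]
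where $\alpha_{i,j}(\mu)$ is the non-negative integer $[w^it^{2j}]\,A_\mu(w+1+t,\,w+1-t,\,w)$.
\end{theorem}

The degrees of the vertices can be prescribed as well. Corners of the $n$-gon alternate with corners of the other polygons around each vertex, so the degrees are $2\nu_1,2\nu_2,\dots$ for some $\nu\vdash n$. Let $\gamma(\mu,\nu)$ be the number of gluings with these degrees. If $\nu$ has $n_m$ parts equal to $m$, put $\zeta_\nu=\prod_m(2m)^{n_m}n_m!$. For $X\in\{P,B,D\}$, put
\[X_\mu^{i,j}=[z^it^{2j}]\,X_\mu\big(z+\tfrac12+t,\ z+\tfrac12-t,\ z-\tfrac12\big).\]

\begin{theorem}[Coefficients with prescribed degrees]\label{thm:deg}
For all $\mu,\nu\vdash n$,
\begin{align*}
\frac{\zeta_\nu}{n}\,\gamma(\mu,\nu)={}&\sum_{i+l=n-1}i!\,l!\,P_\mu^{i,0}P_\nu^{l,0}
+2\sum_{l+2j=n-2}4^jj!\,(j+1)!\,l!\,P_\mu^{0,j+1}P_\nu^{l,j+1}\\
&+4\sum_{i+l+2j=n-3}4^jj!^2\,i!\,l!\,B_\mu^{i,j}D_\nu^{l,j}\\
&+8\sum_{i+l+2j=n-4}4^jj!\,(j+1)!\,i!\,l!\,D_\mu^{i,j+1}B_\nu^{l,j},
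\end{align*}
where $i,j,l\geq0$. Every summand is non-negative. The first sum accounts for the orientable gluings, and the other three for the non-orientable ones.
\end{theorem}

Our last result allows more than two partitions. A pair of perfect matchings of $\{1,\dots,2n\}$ has \emph{type} $\mu$ if their union has cycles of lengths $2\mu_1,2\mu_2,\dots$. Fix a pair $(\m_0,\m_r)$ of type $(n)$. Let $L(\mu^1,\dots,\mu^r)$ be the number of ways to choose $\m_1,\dots,\m_{r-1}$ so that $(\m_{i-1},\m_i)$ has type $\mu^i$ for every $i$. These sequences encode rooted one-face constellations on all surfaces \cite{BenDali}, and $\gamma(\mu,\nu)=\zeta_\mu L(\mu,\nu)$ by Lemma \ref{lem:sym}. Define
\[C_\mu=2\sum_{a\neq b}\mu_a\mu_b\,h_{\mu_a-1}(u,w)\,h_{\mu_b-1}(v,w)\prod_{e\neq a,b}P_{\mu_e}-\sum_a\mu_a\,h_{\mu_a-2}(u,v,w,w)\prod_{e\neq a}P_{\mu_e},\]
where the first sum is over ordered pairs. Expand it in Legendre polynomials:
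\[C_\mu(e^{\mathrm i\varphi},e^{-\mathrm i\varphi},w)=\sum_{c,d}C_\mu^{c,d}\,w^c\Leg_d(\cos\varphi).\]
Here $c,d\geq0$, and $n-c-d$ is even and at least $2$. To such a pair we attach the partition $\lambda(c,d)=(\frac{n-c+d}2,\frac{n-c-d}2,1^c)$. We write $(N)_\lambda=\prod_{(i,j)\in\lambda}(N+2j-i-1)$, and $\ell(\nu)$ for the number of parts of $\nu$.

\begin{theorem}[Any number of profiles]\label{thm:const}
Let $r\geq1$, $m\geq0$ and $\mu^1,\dots,\mu^r\vdash n$. The numbers $C^{c,d}_{(1^n)}$, given in \eqref{eq:C1}, are non-zero, and
\begin{multline*}
\prod_{i=1}^r\frac{\zeta_{\mu^i}}{2^nn!}\sum_{\nu^1,\dots,\nu^m\vdash n}L(\mu^1,\dots,\mu^r,\nu^1,\dots,\nu^m)\prod_{l=1}^mN_l^{\ell(\nu^l)}\\
=\frac{\prod_{l}(N_l)_{(n)}}{(2n-1)!!}-\frac2{(2n-2)!!}\sum_{c,d}\frac{C_{(1^n)}^{c,d}\ \prod_{l}(N_l)_{\lambda(c,d)}}{(n^2-d^2)(n^2-(d+1)^2)}\prod_{i=1}^r\frac{C_{\mu^i}^{c,d}}{C_{(1^n)}^{c,d}}.
\end{multline*}
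\end{theorem}

The first sum in Theorem \ref{thm:deg} is the formula of Goupil and Schaeffer \cite{GS}. We use their result and Theorem \ref{thm:or} only to separate the orientable gluings from the total. On general surfaces, the case $\mu=(2^k)$ of $U_\mu$ is a moment of the GOE, for which there are formulas of Goulden and Jackson \cite{GJ} and of Bernardi \cite{Bernardi}, and a recursion of Ledoux \cite{Ledoux}. The case $\mu=(n)$ is treated in \cite{HSS,GL}. One-face maps with vertex degrees $1$ and $3$ are counted in \cite{BC}, and recursions without prescribed degrees are given in \cite{BCD}.

The closest works for arbitrary degrees are the following. Hanlon, Stanley and Stembridge \cite{HSS} expanded the series $\sum L(\mu,\nu)p_\mu(\mathbf x)p_\nu(\mathbf y)$ in zonal polynomials of shape $(a,b,1^c)$. Morales and Vassilieva \cite{MV} and Vassilieva \cite{Vas} expanded it in monomial symmetric functions. To extract $L(\mu,\nu)$ from a monomial expansion takes two signed changes of basis, and the coefficients in \cite{MV} are themselves sums over quadruples of three-dimensional arrays. Theorems \ref{thm:main} and \ref{thm:deg} give the counts directly, as double sums of coefficients of explicit polynomials. The new ingredient in Theorem \ref{thm:const} is a generating function for the zonal spherical functions of shape $(a,b,1^c)$ (Proposition \ref{prop:sph}).

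Some of our tools are borrowed from supersymmetry. The $P_m$ are deformed power sums in the sense of Sergeev and Veselov \cite{SV}, and supermatrices with eigenvalues $u,v,w,w$ govern the spectral density of real Wishart matrices \cite{RKGZ}. The kernel of Section \ref{sec:one} is modeled on the Bessel function of the supergroup $UOSp(2/2)$ found by Guhr and Kohler \cite{GK}. We prove directly everything we need about it, in particular an explicit formula for its inverse.

\medskip\noindent The paper is organized in this way:
\begin{itemize}
\item Section \ref{sec:prelim} expresses the counts through moments of a complex symmetric matrix.
\item Section \ref{sec:one} counts the one-vertex gluings of two arbitrary collections of polygons.
\item Section \ref{sec:gen} deduces Theorems \ref{thm:main} and \ref{thm:deg}.
\item Section \ref{sec:const} proves Theorem \ref{thm:const}.
\item Section \ref{sec:epi} returns to \eqref{eq:DM} and to gluings of a single polygon.
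\end{itemize}

\subsection{Notations}
We write $F_r^\pm(X)=X(X\pm1)\cdots(X\pm(r-1))$, and
\[u=s+t,\quad v=s-t,\quad \tau=t^2,\quad x=s-w,\quad z=\frac{s+w}2,\quad R=x^2-\tau=(u-w)(v-w).\]
A polynomial that is symmetric in $u,v$ is viewed as an element of $\R[s,w,\tau]$, graded by $\deg s=\deg w=1$ and $\deg\tau=2$. We use three derivations, the last two of which have rational coefficients:
\[\nabla=\partial_s+\partial_w,\qquad \cB=\frac1R\Big(x\partial_\tau-\frac12\nabla\Big),\qquad \cD=\partial_\tau-x\cB .\]
Note that $\nabla x=0$.

\begin{lemma}\label{lem:der}
We have $\cB P_\mu=B_\mu$, $\cD P_\mu=D_\mu$ and $(\partial_\tau+w\cB)P_\mu=A_\mu$.
\end{lemma}
\begin{proof}
By the Leibniz rule we may assume $\mu=(m)$. Then $\partial_\tau P_m=m\,h_{m-2}(u,v)$ and
\begin{equation}\label{eq:nablaP}
\nabla P_m=mP_{m-1}=m(u-w)h_{m-2}(u,w)+m(v-w)h_{m-2}(v,w).
\end{equation}
Moreover $m\,h_{m-2}(u,w)=\partial_\tau P_m-(v-w)B_m$, and the same holds with $u$ and $v$ exchanged. Hence $\nabla P_m=2x\partial_\tau P_m-2RB_m$ and $D_m=\partial_\tau P_m-xB_m$. The last claim follows from $h_r(u,v,w)=h_r(u,v)+wh_{r-1}(u,v,w)$.
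\end{proof}

\begin{lemma}\label{lem:pos}
The numbers $P_\mu^{i,j}$, $B_\mu^{i,j}$, $D_\mu^{i,j}$ are non-negative. When $x=1$,
\begin{equation}\label{eq:binom}
P_m=2\sum_{i<m}\sum_j\binom mi\binom{m-i}{2j}w^i\tau^j,\qquad
A_m=m\sum_{i<m}\sum_j\binom mi\binom{m-i-1}{2j+1}w^i\tau^j ,
\end{equation}
so the $\alpha_{i,j}(\mu)$ are non-negative integers.
\end{lemma}
\begin{proof}
It is again enough to treat one part. The claims on $P_m$ follow from the binomial theorem. For the others we use
\begin{align*}
h_r(z+y_1,\dots,z+y_q)&=\sum_i\binom{r+q-1}{i}z^i\,h_{r-i}(y_1,\dots,y_q),\\
h_r(s+t,s-t)&=\sum_j\binom{r+1}{2j+1}s^{r-2j}t^{2j}.
\end{align*}
These give the formula for $A_m$. They also reduce the claims on $B_m$ and $D_m$ to the non-negativity of
\begin{align*}
[t^{2j}]\,h_r(\tfrac12+t,\tfrac12-t,-\tfrac12)&=2^{2j-r}\sum_{a=0}^r(-1)^{r-a}\binom{a+1}{2j+1},\\
[t^{2j}]\,h_r(\tfrac12\pm t,-\tfrac12)&=2^{2j-r}\sum_{a=0}^r(-1)^{r-a}\binom a{2j}.
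\end{align*}
Each is an alternating sum of a non-decreasing non-negative sequence, with a plus sign on the last term.
\end{proof}

\section{Preliminaries: complex symmetric matrices and genus expansion}\label{sec:prelim}

Let $G$ be an $N\times N$ complex Ginibre matrix, with independent standard complex Gaussian entries, and let $S=(G+G^{\mathsf T})/\sqrt2$. Then
\begin{equation}\label{eq:cov}
\E[S_{ij}S_{kl}]=0,\qquad \E[S_{ij}\overline{S_{kl}}]=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}.
\end{equation}
Let $\Lambda=\bigoplus_n\Lambda_n=\R[p_1,p_2,\dots]$, with $\deg p_m=m$. Evaluating $p_m$ at $\tr S^m$, we define $\langle f,\tilde f\rangle_N=\E[f(S)\overline{\tilde f(S)}]$.

\subsection{Genus expansion}
The two terms in \eqref{eq:cov} are the two ways to identify a pair of sides. By Wick's formula, $\langle p_\mu,p_\nu\rangle_N$ is the sum of $N^{\#\text{vertices}}$ over all gluings of polygons of sizes $\mu_1,\mu_2,\dots$ to polygons of sizes $\nu_1,\nu_2,\dots$. For $f,\tilde f\in\Lambda_n$ with $n\geq1$, the polynomial $\langle f,\tilde f\rangle_N$ is thus divisible by $N$. We set
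\[\beta(f,\tilde f)=[N^1]\langle f,\tilde f\rangle_N,\]
so that $\beta(p_\mu,p_\nu)$ counts gluings with one vertex. A classical symmetry exchanges this vertex with a polygon.

\begin{lemma}\label{lem:sym}
For $\mu,\nu\vdash n$, we have $\gamma(\mu,\nu)=\zeta_\mu L(\mu,\nu)=\dfrac{2n}{\zeta_\nu}\,\beta(p_\mu,p_\nu)$.
\end{lemma}
\begin{proof}
Cut each side at its midpoint. A collection of polygons with sizes $\lambda\vdash n$ becomes a set of $2n$ half-sides with two matchings, ``same side'' and ``same corner''. This pair has type $\lambda$ and has $\zeta_\lambda$ automorphisms. A gluing of two collections is a bijection of half-sides that respects the side matchings. Its vertices are the cycles formed by the two corner matchings, and the degree of a vertex is the length of its cycle.

Let $\gamma(\lambda,\mu;\nu)$ count the gluings of collections $\lambda$ and $\mu$ with vertex degrees $2\nu$. Labeling the $2n$ half-edges shows that $(2n)!\,\gamma(\lambda,\mu;\nu)/(\zeta_\lambda\zeta_\mu)$ is the number of triples of matchings of $\{1,\dots,2n\}$ with pairwise types $\lambda,\mu,\nu$. This number is symmetric in the three partitions. For $\lambda=(n)$ it equals $(2n)!\,L(\mu,\nu)/\zeta_{(n)}$. Both identities follow, because $\zeta_{(n)}=2n$ and $\gamma(\mu,\nu;(n))=\beta(p_\mu,p_\nu)$.
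\end{proof}

\subsection{Gaussian integration by parts}
With $\partial_m=\partial/\partial p_m$, define
\begin{gather*}
\mathsf T=\sum_{m\geq2}m\,p_{m-1}\partial_m,\qquad \mathsf E=\sum_{m\geq1}m\,p_{m+1}\partial_m,\\
\mathsf W=2\sum_{m,r\geq1}mr\,p_{m+r-1}\partial_m\partial_r+\sum_{m\geq2}m\Big((m-1)p_{m-1}+\sum_{a=1}^{m-2}p_ap_{m-1-a}\Big)\partial_m .
\end{gather*}

\begin{proposition}\label{prop:char}
We have $\beta(p_1,p_1)=2$. For $n\geq1$, $f\in\Lambda_n$ and $\tilde f\in\Lambda_{n+1}$,
\[\beta(p_1f,\tilde f)=2\beta(f,\mathsf T\tilde f),\qquad \beta(\mathsf Ef,\tilde f)=\beta(f,\mathsf W\tilde f).\]
These relations determine the bilinear form $\beta$ on every $\Lambda_n$ with $n\geq1$.
\end{proposition}
\begin{proof}
First, $\langle p_1,p_1\rangle_N=2N$. Let $\partial_{ij}$ be the derivation with $\partial_{ij}S_{kl}=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$. By \eqref{eq:cov}, it is adjoint to multiplication by $S_{ij}$ on polynomials in the entries of $S$. We have
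\[\partial_{ij}\tr S^m=2m(S^{m-1})_{ij},\qquad \sum_l\partial_{il}(S^r)_{lj}=r(S^{r-1})_{ij}+\sum_{a+b=r-1}\tr(S^a)(S^b)_{ij}.\]
Hence the following identities hold on polynomials in traces:
\[\sum_i\partial_{ii}=2\mathsf T+2N\partial_1,\qquad \sum_{i,j,l}S_{il}S_{lj}\partial_{ij}=2\mathsf E,\qquad \sum_{i,j,l}S_{ij}\partial_{il}\partial_{lj}=2\mathsf W+2N\mathsf T.\]
The first operator is adjoint to multiplication by $p_1$, and the other two are adjoint to each other. The terms with a factor $N$ contribute multiples of $N^2$ to the scalar products, so the two relations follow.

For uniqueness, note that $m\,p_{m+1}f=\mathsf E(p_mf)-p_m\mathsf Ef$. By induction on $m$, every element of $p_m\Lambda_{n+1-m}$ lies in $p_1\Lambda_n+\mathsf E\Lambda_n$. This space is therefore all of $\Lambda_{n+1}$.
\end{proof}

\section{Non-orientable formula: the one-vertex case}\label{sec:one}

Let $\pi:\Lambda\to\R[s,w,\tau]$ be the algebra morphism $p_m\mapsto P_m$. For $n\geq1$, let $\cQ_n$ be the space of homogeneous $f\in\R[s,w,\tau]$ of degree $n$ such that $\cB f$ is a polynomial and $x$ divides $f|_{\tau=0}$. It contains $\pi\Lambda_n$, by Lemma \ref{lem:der} and because $P_m|_{\tau=0}=2(s^m-w^m)$. For $f\in\cQ_n$ we write
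\[f_j=[\tau^j]f,\quad a_j=[\tau^j]\partial_\tau f=(j+1)f_{j+1},\quad b_j=[\tau^j]\cB f,\quad d_j=[\tau^j]\cD f=a_j-xb_j.\]
Tildes denote the same quantities for a second element $\tilde f$. The definition of $\cB$ reads
\begin{equation}\label{eq:rel}
xd_j+b_{j-1}=\tfrac12\nabla f_j\qquad(j\geq0,\ b_{-1}=0).
\end{equation}

Let $(\cdot,\cdot)$ be the symmetric bilinear form on $\R[s,w]$ for which distinct monomials are orthogonal and $(s^aw^b,s^aw^b)=(-1)^ba!\,b!$. Multiplication by $x$ is adjoint to $\nabla$. With primes denoting a second copy of the variables, the reproducing kernel of this form is $e^{ss'-ww'}$. Since $ss'-ww'=xs'+wx'=xz'+zx'$, we have
\begin{equation}\label{eq:dual}
(x^aw^b,\,s^{a'}x^{b'})=(x^az^b,\,z^{a'}x^{b'})=a!\,b!\,\delta_{aa'}\delta_{bb'}.
\end{equation}
Define a symmetric bilinear form on $\cQ_n$ by
\begin{equation}\label{eq:form}
[f,\tilde f]=\frac12\Big(\frac{f_0}x,\frac{\tilde f_0}x\Big)+\sum_{j\geq0}4^jj!^2\Big\{\frac{(a_j,\tilde a_j)}{j+1}-2(b_j,\tilde b_j)-4(j+1)(d_{j+1},\tilde d_{j+1})\Big\}.
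\end{equation}
This section proves the following identity.

\begin{proposition}\label{prop:key}
For all $\mu,\nu\vdash n$, we have $\beta(p_\mu,p_\nu)=[P_\mu,P_\nu]$.
\end{proposition}

\subsection{Reduction to three variables}
Put $\cL=4\partial_\tau\tau\partial_\tau$ and
\[E=(s^2+\tau)\partial_s+4s\tau\partial_\tau+w^2\partial_w,\qquad W=s\partial_s^2-w\partial_w^2+4\tau\partial_\tau\partial_s+s\cL-2\nabla-8w\cD .\]

\begin{lemma}\label{lem:inter}
We have $\pi\mathsf T=\nabla\pi$, $\pi\mathsf E=E\pi$ and $\pi\mathsf W=W\pi$.
\end{lemma}
\begin{proof}
The first identity follows from \eqref{eq:nablaP} and $P_0=0$. The second holds because $E=u^2\partial_u+v^2\partial_v+w^2\partial_w$. For the third, let
\[W_2=2u\partial_u^2+2v\partial_v^2-w\partial_w^2=s\partial_s^2-w\partial_w^2+4\tau\partial_\tau\partial_s+s\cL-2s\partial_\tau .\]
By the chain rule, $W_2\pi f=2\sum_{m,r}mr\,P_{m+r-1}\pi(\partial_m\partial_rf)+\sum_m(W_2P_m)\pi(\partial_mf)$. The second-order parts of $\pi\mathsf W$ and $W\pi$ therefore agree, and it remains to compare the two on $p_m$. Summing geometric series gives
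\begin{align*}
\sum_{a=0}^{m-1}P_aP_{m-1-a}={}&(m-1)(u^{m-1}+v^{m-1}+4w^{m-1})+(u+v)h_{m-2}(u,v)\\
&-2(u+w)h_{m-2}(u,w)-2(v+w)h_{m-2}(v,w).
\end{align*}
Also $W_2P_m=2m(m-1)(u^{m-1}+v^{m-1}+w^{m-1})$. Write $u+w=(u-w)+2w$, and likewise for $v$. Then \eqref{eq:nablaP} yields
\[\pi\mathsf Wp_m-W_2P_m=2s\partial_\tau P_m-2\nabla P_m-8wD_m=(W-W_2)P_m.\qedhere\]
\end{proof}

\subsection{A Bessel kernel}
Write $y=x'$ and $\sigma=\tau'$, so that $R'=y^2-\sigma$. Define the formal series
\[\phi=\sum_{j\geq0}\frac{(\tau\sigma)^j}{4^jj!^2},\qquad\psi=\tau\partial_\tau\phi,\qquad \kappa=(2xy-RR')\phi+4\psi,\qquad K=e^{ss'-ww'}\kappa .\]
The series $K$ is symmetric in the two sets of variables. It decomposes as $\sum_{n\geq1}K_n$, where $K_n$ is homogeneous of degree $n$ in each set.

\begin{lemma}\label{lem:K}
We have $K_n\in\cQ_n\otimes\cQ_n$, $2\nabla K_{n+1}=P_1'K_n$ and $WK_{n+1}=E'K_n$.
\end{lemma}
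\begin{proof}
The series $\kappa$ depends on $s,w$ only through $x$. Hence $\nabla K=yK$, which is the second claim. Using $4\partial_\tau\psi=\cL\phi=\sigma\phi$, we find
\begin{equation}\label{eq:Kder}
\begin{aligned}
e^{ww'-ss'}\partial_\tau K&=y^2\phi+R'\psi+x(2y-xR')\partial_\tau\phi,\\
e^{ww'-ss'}\cB K&=\tfrac y2R'\phi+(2y-xR')\partial_\tau\phi,\\
\kappa_{\cD}:=e^{ww'-ss'}\cD K&=\tfrac y2(2y-xR')\phi+R'\psi .
\end{aligned}
\end{equation}
Also $\kappa|_{\tau=0}=x(2y-xR')$. Together with the symmetry of $K$, this proves the first claim.

For the last claim, we have
\begin{align*}
e^{ww'-ss'}WK&=\big(s(s'+\partial_x)^2-w(w'+\partial_x)^2+4\tau\partial_\tau(s'+\partial_x)+s\cL-2y\big)\kappa-8w\kappa_{\cD},\\
e^{ww'-ss'}E'K&=\big((s'^2+\sigma)(s+\partial_y)+4s'\sigma\partial_\sigma-w'^2(w+\partial_y)\big)\kappa .
\end{align*}
Substitute $s=w+x$ and $w'=s'-y$. The difference of these two expressions becomes $2s'J_1+wJ_2+J_3$, where
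\begin{align*}
J_1&=(x\partial_x+2\tau\partial_\tau-y\partial_y-2\sigma\partial_\sigma)\kappa,\\
J_2&=2y\partial_x\kappa+(\cL-\sigma)\kappa-8\kappa_{\cD},\\
J_3&=\big(x\partial_x^2+4\tau\partial_\tau\partial_x+x(\cL-\sigma)-2y+R'\partial_y\big)\kappa .
\end{align*}
By homogeneity, $J_1=0$. We have $(\cL-\sigma)\psi=\sigma\phi$ and $(\cL-\sigma)(\tau\phi)=4\phi+8\psi$, so that
\[(\cL-\sigma)\kappa=4y^2\phi+8R'\psi,\qquad\partial_x\kappa=2(y-xR')\phi,\qquad\partial_y\kappa=2(x-yR)\phi .\]
It follows that
\begin{align*}
J_2&=\big(4y(y-xR')+4y^2-4y(2y-xR')\big)\phi+(8R'-8R')\psi=0,\\
J_3&=\big(-2xR'+4xy^2-2y(2xy-RR')+2R'(x-yR)\big)\phi\\
&\qquad+\big(8(y-xR')+8xR'-8y\big)\psi=0.\qedhere
\end{align*}
\end{proof}

\subsection{Inverting the kernel}

\begin{lemma}\label{lem:rep}
For $f\in\cQ_n$ we have $[f,K_n]=f$, where the pairing is taken in one set of variables and the result is read in the other.
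\end{lemma}
\begin{proof}
We pair in the primed variables. Different degrees are orthogonal, so we may take $\tilde f=K$ in \eqref{eq:form}. Put $Y=2x-yR$. Exchange the two sets of variables in \eqref{eq:Kder} and omit the factor $e^{ss'-ww'}$. This gives
\begin{align*}
\frac{\tilde f_0}y&=Y,& 4^jj!^2\,\tilde a_j&=(x^2+jR)\tau^j+\frac{yY\tau^{j+1}}{4(j+1)},\\
4^jj!^2\,\tilde b_j&=\frac x2R\tau^j+\frac{Y\tau^{j+1}}{4(j+1)},& 4^{j+1}j!^2(j+1)\,\tilde d_{j+1}&=\Big(R+\frac{xY}{2(j+1)}\Big)\tau^{j+1}.
\end{align*}
For $q\in\R[s,w]$ we have $(q,y^re^{ss'-ww'})=\nabla^rq$. So the pairing replaces $y$ by $\nabla$, which commutes with $x$ and $\tau$. With $Y$ now standing for $2x-R\nabla$, we obtain
\begin{align*}
[f,K]={}&\frac{Yf_0}{2x}+\sum_{j\geq0}\frac{\tau^{j+1}}{2(j+1)}\,Y\Big(\frac12\nabla f_{j+1}-b_j-xd_{j+1}\Big)\\
&+\sum_{j\geq0}\tau^j\Big(\frac{x^2+jR}{j+1}a_j-xRb_j-R\tau d_{j+1}\Big).
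\end{align*}
By \eqref{eq:rel}, the first term is $f_0-Rd_0$ and the first sum vanishes. Since $x^2+jR=(j+1)R+\tau$, the second sum equals
\[\sum_{j\geq0}\tau^j(\tau f_{j+1}+Rd_j-R\tau d_{j+1})=f-f_0+Rd_0.\qedhere\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Let $f\in\pi\Lambda_n$ and $\tilde f\in\pi\Lambda_{n+1}$. The two expressions of the tensor $WK_{n+1}=E'K_n$ show that it lies in $\cQ_n\otimes\cQ_{n+1}$. Pair it with $f\otimes\tilde f$, using Lemma \ref{lem:rep}. Pairing with $\tilde f$ first gives $[f,W\tilde f]$, and pairing with $f$ first gives $[Ef,\tilde f]$. These numbers are therefore equal. The same argument gives $[P_1f,\tilde f]=2[f,\nabla\tilde f]$. Finally $P_1=2x$, so $[P_1,P_1]=2$. By Lemma \ref{lem:inter}, the form $[\pi\,\cdot,\pi\,\cdot]$ satisfies the relations of Proposition \ref{prop:char}, and hence equals $\beta$.
\end{proof}

\section{Non-orientable formula: the general case}\label{sec:gen}

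\subsection{The proof of the generating function}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:sym} and Proposition \ref{prop:key}, we have $U_\mu(N)=2n[f,\tilde f]$, where $f=P_\mu$ and $\tilde f$ is the degree $n$ part of
\[\rho=\sum_\nu\frac{N^{\ell(\nu)}}{\zeta_\nu}P_\nu=\exp\Big(\frac N2\sum_{m\geq1}\frac{P_m}m\Big)=\frac{(1-w)^N}{((1-s)^2-\tau)^{N/2}}.\]
We may use $\tilde f=\rho-1$ in \eqref{eq:form}, since the other degrees do not contribute. Expanding powers of $1-w=(1-s)+x$ and applying \eqref{eq:dual} gives
\begin{equation}\label{eq:eval}
\big(x^aw^i,\ (1-s)^{-p-q}(1-w)^q\big)=F_i^-(q)\,F_a^+(p+i).
\end{equation}

In the same way, $\tilde f_0/x=\sum_{i}\binom N{i+1}x^i(1-s)^{-i-1}$, and its pairing with $x^{n-1-i}w^i$ is $(n-1)!\binom N{i+1}$. Since $f_0=2^k\prod_a((x+w)^{\mu_a}-w^{\mu_a})$, Theorem \ref{thm:or} shows that the first term of \eqref{eq:form} contributes exactly $2^kT_\mu(N)$ to $U_\mu(N)$. By \eqref{eq:U}, the remaining terms count the non-orientable gluings.

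By Lemma \ref{lem:der},
\[\cB\rho=\frac{N\rho}{2(1-u)(1-v)(1-w)},\qquad\partial_\tau\rho=(1-w)\cB\rho,\qquad\cD\rho=(1-s)\cB\rho .\]
Therefore
\[\tilde b_j=\frac{H_{0,j}(N)}{2^{j+1}j!}(1-s)^{-N-2j-2}(1-w)^{N-1},\qquad\tilde a_j=(1-w)\tilde b_j,\qquad\tilde d_j=(1-s)\tilde b_j .\]
Write $a_j,b_j,d_j$ in the variables $x,w$, and let $a_{i,j},b_{i,j},d_{i,j}$ be their coefficients of $w^i$ at $x=1$. The polynomials $a_j$, $b_j$, $d_{j+1}$ are homogeneous of degrees $n-2j-2$, $n-2j-3$, $n-2j-4$. By \eqref{eq:eval}, the remaining terms add up to $n!\sum_j2^jj!\,H_{0,j}(N)\,\Sigma_j$, where
\[\Sigma_j=\sum_{i\geq0}\Big\{\frac{F_i^-(N)\,a_{i,j}}{(j+1)(i+2j+1)!}-\frac{2F_i^-(N-1)\,b_{i,j}}{(i+2j+2)!}-\frac{2(N+2j+2)F_i^-(N-1)\,d_{i,j+1}}{(i+2j+3)!}\Big\}.\]
Relation \eqref{eq:rel} says that $d_{i,j+1}=\frac{i+1}{2(j+1)}a_{i+1,j}-b_{i,j}$. After this substitution, the coefficient of $b_{i,j}$ is
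\[2F_i^-(N-1)\,\frac{(N+2j+2)-(i+2j+3)}{(i+2j+3)!}=\frac{2F_{i+1}^-(N-1)}{(i+2j+3)!}.\]
For $i\geq1$, the coefficient of $a_{i,j}$ is
\[F_{i-1}^-(N-1)\,\frac{N(i+2j+2)-i(N+2j+2)}{(j+1)(i+2j+2)!}=\frac{2F_i^-(N-1)}{(i+2j+2)!},\]
and the right side is also correct for $i=0$. Thus, with $b_{-1,j}=0$,
\[\Sigma_j=\sum_{i\geq0}\frac{2F_i^-(N-1)}{(i+2j+2)!}\,(a_{i,j}+b_{i-1,j}).\]
Lemma \ref{lem:der} gives $a_{i,j}+b_{i-1,j}=\alpha_{i,j}(\mu)$, which is a non-negative integer by Lemma \ref{lem:pos}. Since $H_{0,j}(N)F_i^-(N-1)=H_{i,j}(N)$, the theorem follows.
\end{proof}

\subsection{Recovering the coefficients}

\begin{proof}[Proof of Theorem \ref{thm:deg}]
We have $\zeta_\nu\gamma(\mu,\nu)/n=2[f,\tilde f]$ with $f=P_\mu$ and $\tilde f=P_\nu$. We must remove the minus signs from \eqref{eq:form}. In the variables $x,z$ we have $\nabla=\partial_z$. Let $I$ be integration from $0$ to $z$ at fixed $x$. It commutes with $x$, and $(q,\tilde q)=(\nabla Iq,\tilde q)=(Iq,x\tilde q)$ for all $q,\tilde q$. In particular $(b_j,\tilde b_j)=(Ib_j,x\tilde b_j)$. Applying \eqref{eq:rel} first to $\tilde f$ and then to $f$, we also get
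\begin{align*}
(d_{j+1},\tilde d_{j+1})&=(Id_{j+1},x\tilde d_{j+1})=\frac{(I(xd_{j+1}),\tilde a_j)}{2(j+1)}-(Id_{j+1},\tilde b_j)\\
&=\frac{(I\nabla a_j,\tilde a_j)}{4(j+1)^2}-\frac{(Ib_j,\tilde a_j)}{2(j+1)}-(Id_{j+1},\tilde b_j).
\end{align*}
Now $a_j-I\nabla a_j=a_j|_{z=0}$ and $\tilde a_j-x\tilde b_j=\tilde d_j$. So the braces in \eqref{eq:form} equal
\[(j+1)\big(f_{j+1}|_{z=0},\tilde f_{j+1}\big)+2(Ib_j,\tilde d_j)+4(j+1)(Id_{j+1},\tilde b_j).\]
By \eqref{eq:dual}, the only monomial in $x,z$ that pairs non-trivially with $I(x^lz^i)$ is $z^lx^{i+1}$, and the value is $i!\,l!$. Together with \eqref{eq:dual} and Lemma \ref{lem:der}, this gives the four sums. Their terms are non-negative by Lemma \ref{lem:pos}.

It remains to identify the first sum. At $x=1$ and $\tau=0$ we have $P_m=2\sum_e\binom m{2e+1}4^{-e}z^{m-1-2e}$. In our notation, the theorem of Goupil and Schaeffer \cite{GS} therefore states that a fixed $n$-cycle has
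\[\frac n{\zeta_\mu\zeta_\nu}\sum_{i+l=n-1}i!\,l!\,P_\mu^{i,0}P_\nu^{l,0}\]
factorizations into two permutations of cycle types $\mu$ and $\nu$. Each factorization corresponds to $2^{-k}\zeta_\mu$ untwisted gluings, hence to $\zeta_\mu$ orientable gluings.
\end{proof}

The numbers $\eta_g(\mu)$ are read off from Theorem \ref{thm:main} with Stirling numbers of the first kind:
\[[N^V]\,H_{i,j}(N)=\sum_q(-1)^{i+q-V}\,2^{j+1-q}\sfir{j+1}{q}\sfir{i+1}{V-q+1},\qquad V=n-k+1-g .\]
For example, take $\mu=(M^k)$ with $M\geq2$. By \eqref{eq:binom}, the terms $w^i\tau^j$ with $i+j$ maximal are $2Mw^{M-1}+M(M-1)w^{M-2}\tau$ in $P_M$, and $M\binom M2w^{M-2}$ in $A_M$. Since $A_\mu=kA_MP_M^{k-1}$ and $H_{i,j}$ is monic of degree $i+j+1$, the number of gluings that give the projective plane is
\[\eta_1(M^k)=2^{k-1}M^{k+1}k!\sum_{r=1}^k\binom{kM}{k-r}(M-1)^r .\]

\section{Non-orientable formula: any number of profiles}\label{sec:const}

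\subsection{Zonal polynomials}
Let $\mathsf k_\mu=2^nn!/\zeta_\mu$. This is the number of matchings that form a pair of type $\mu$ with a given matching. Let $\hk(2\lambda)$ be the product of the hook lengths of $(2\lambda_1,2\lambda_2,\dots)$. We use the following standard facts about the zonal polynomials $Z_\lambda$ and the zonal spherical functions $\omega^\lambda_\mu$. For (i)--(iii), see \cite[VII.2]{Mac}.
\begin{enumerate}[(i)]
\item The adjacency matrices of the relations ``having type $\mu$'' on matchings have common eigenspaces indexed by $\lambda\vdash n$. The eigenspace $\lambda$ has dimension $(2n)!/\hk(2\lambda)$, and the eigenvalues on it are $\mathsf k_\mu\omega_\mu^\lambda$. Moreover $\omega^\lambda_{(1^n)}=\omega^{(n)}_\mu=1$.
\item $Z_\lambda=\sum_\mu\mathsf k_\mu\omega_\mu^\lambda p_\mu$ and $p_\mu=2^nn!\sum_\lambda\omega_\mu^\lambda Z_\lambda/\hk(2\lambda)$.
\item $\sum_\nu\mathsf k_\nu\omega^\lambda_\nu N^{\ell(\nu)}=(N)_\lambda$.
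\item $\pi Z_\lambda$ is a linear combination of the $Z_\nu(u,v)\,w^{n-|\nu|}$ such that $\ell(\nu)\leq2$ and $\lambda/\nu$ is a vertical strip.
\item For $u=re^{\mathrm i\varphi}$ and $v=re^{-\mathrm i\varphi}$, the polynomial $Z_{(a,b)}(u,v)$ is a constant multiple of $r^{a+b}\Leg_{a-b}(\cos\varphi)$; see \cite{James}.
\end{enumerate}
Fact (iv) is the branching rule for Jack polynomials combined with duality \cite[VI.7, VI.10]{Mac}. Indeed, at $p_m=-2w^m$ the skew function of shape $\lambda/\nu$ becomes a skew Jack function of the conjugate shape in the single variable $-w$. This vanishes unless the conjugate shape is a horizontal strip.

\begin{proposition}\label{prop:sph}
Let $\lambda=\lambda(c,d)=(a,b,1^c)$. For every $\mu\vdash n$ we have $\omega_\mu^\lambda=C_\mu^{c,d}/C_{(1^n)}^{c,d}$, where
\begin{equation}\label{eq:C1}
C_{(1^n)}^{c,d}=\frac{(-1)^c\,2^{n-1}\,n!\,(2d+1)}{c!\,(2a-1)!!\,(2b-2)!!}.
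\end{equation}
\end{proposition}
\begin{proof}
Formula \eqref{eq:C1} follows from $C_{(1^n)}=2n(n-1)(u+v-2w)^{n-2}$ and the classical expansion
\[X^q=\sum_{d=q,\,q-2,\dots}\frac{(2d+1)\,q!}{(q-d)!!\,(q+d+1)!!}\Leg_d(X).\]

We next write $C_\mu$ as a differential operator applied to $P_\mu$. Let $\vartheta_u=u\partial_u$, and define $\vartheta_v,\vartheta_w$ likewise. Put $\Theta=\vartheta_u+\vartheta_v+\vartheta_w$, $\Delta=\vartheta_u-\vartheta_v$, and
\begin{align*}
\xi&=\frac{u\vartheta_u}{(u-v)(u-w)}+\frac{v\vartheta_v}{(v-u)(v-w)}-\frac{w\vartheta_w}{2R},\\
\cC&=\frac1{2R}\Big(\Theta^2-\Delta^2+\Theta+\frac{u+v}{u-v}\Delta-2P_1\xi\Big).
\end{align*}
We have $\xi P_m=m\,h_{m-1}(u,v,w)$, and so
\[R\,\cC P_m=-m\big((m+1)w^m-h_m(u,v)+P_1h_{m-1}(u,v,w)\big)=-mR\,h_{m-2}(u,v,w,w).\]
In terms of generating functions, the last equality is the identity
\[(1-uX)(1-vX)-(1-wX)^2+P_1X(1-wX)=RX^2.\]
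The second-order part of $\cC$ is $(\Theta+\Delta)(\Theta-\Delta)/(2R)$. Also $(\Theta+\Delta)P_m=2m(u^m-w^m)$ and $(\Theta-\Delta)P_m=2m(v^m-w^m)$. The Leibniz rule now gives $\cC P_\mu=C_\mu$. In particular, $\cC\pi Z_{\lambda}$ is a polynomial for every partition $\lambda$.

Write $\cC$ as a polynomial in $\vartheta_u,\vartheta_v,\vartheta_w$. Its coefficients are rational functions of $w$ over $\R(u,v)$ that are regular at $w=0$ and are $O(w^{-2})$ at infinity. So $\cC$ does not lower the order of vanishing at $w=0$, and it lowers the degree in $w$ by at least $2$. We combine this with (iv).
\begin{itemize}
\item If $\lambda_3\geq2$, then $\pi Z_\lambda=0$.
\item If $\lambda=(n)$, then $\pi Z_\lambda$ has degree at most $1$ in $w$, so $\cC\pi Z_\lambda=0$.
\item If $\lambda=(a,b,1^c)$ with $b\geq1$, then $\pi Z_\lambda$ involves only $w^c$, $w^{c+1}$ and $w^{c+2}$. Hence $\cC\pi Z_\lambda$ involves only $w^c$.
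\end{itemize}
In the last case we may compute $\cC\pi Z_\lambda$ by setting $w=0$ in the coefficients of $\cC$ and keeping only the lowest term of $\pi Z_\lambda$, which is a multiple of $Z_{(a,b)}(u,v)w^c$. In the coordinates of (v), the resulting operator is
\[\frac1{2uv}\Big(\Theta^2+\Theta-\Delta^2-\frac{u+v}{u-v}\Delta\Big)=\frac1{2r^2}\big(\Theta^2+\Theta+\partial_\varphi^2+\cot\varphi\,\partial_\varphi\big).\]
By (v) and Legendre's equation, $\cC\pi Z_\lambda$ is a constant multiple of $r^{a+b-2}w^c\Leg_d(\cos\varphi)$.

Now apply $\cC\pi$ to the second identity of (ii). We find that $C_\mu^{c,d}$ equals $\omega_\mu^{\lambda(c,d)}$ times a constant that does not depend on $\mu$. Taking $\mu=(1^n)$ identifies the constant.
\end{proof}

\subsection{The proof of the formula}

\begin{proof}[Proof of Theorem \ref{thm:const}]
The product of the adjacency matrices of types $(n),\mu^1,\dots,\mu^r$ has trace $(2n-1)!!\,\mathsf k_{(n)}L(\mu^1,\dots,\mu^r)$, and $\mathsf k_{(n)}=(2n-2)!!$. By (i),
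\[\frac{L(\mu^1,\dots,\mu^r)}{\mathsf k_{\mu^1}\cdots\mathsf k_{\mu^r}}=\frac1{(2n-2)!!}\sum_{\lambda\vdash n}e_\lambda\prod_{i=1}^r\omega^\lambda_{\mu^i},\qquad e_\lambda=\frac{2^nn!\,\mathsf k_{(n)}\omega^\lambda_{(n)}}{\hk(2\lambda)}.\]
We have $e_{(n)}=(2n-2)!!/(2n-1)!!$. By (iii), $\mathsf k_{(n)}\omega^\lambda_{(n)}=[N^1](N)_\lambda$. As observed in \cite{HSS}, this vanishes when $\lambda_3\geq2$. For $\lambda=\lambda(c,d)=(a,b,1^c)$,
\begin{align*}
[N^1](N)_\lambda&=(-1)^{c+1}(c+1)!\,(2a-2)!!\,(2b-3)!!,\\
\hk(2\lambda)&=(n^2-d^2)\big(n^2-(d+1)^2\big)\,c!\,(c+1)!\cdot\frac{(2a-1)!\,(2b-2)!}{2d+1},
\end{align*}
where $(-1)!!=1$. In the second line, the fraction is the product over the cells outside the first two columns. Comparison with \eqref{eq:C1} gives
\[e_\lambda=\frac{-2\,C_{(1^n)}^{c,d}}{(n^2-d^2)(n^2-(d+1)^2)} .\]
Together with Proposition \ref{prop:sph}, this is the theorem for $m=0$. For general $m$, apply it to $r+m$ partitions and sum over the last $m$ of them using (iii).
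\end{proof}

\section{Epilogue: back to the Harer-Zagier formulas}\label{sec:epi}

For $\mu=(M^k)$ and $n=kM$, Vandermonde's identity turns the right side of Theorem \ref{thm:or} into
\[n!\sum_{l=0}^k(-1)^l\binom kl\sum_i\binom N{i+1}\binom{n-lM}{n-i}=\frac1{n+1}\sum_{l=0}^k(-1)^l\binom klF^+_{n+1}(N-lM).\]
Up to the factor $2^k$, formula \eqref{eq:DM} is thus the contribution of the first term of \eqref{eq:form}, the one that only involves the restriction to $u=v$.

Now let $M=2$. As in \cite{DM}, collapsing the $2$-gons leaves a gluing of a $2k$-gon with itself. With twists allowed, each such gluing arises $\zeta_{(2^k)}=4^kk!$ times. The orientable part of \eqref{eq:U} gives Theorem \ref{thm:HZ}. At $x=1$ we have $A_{(2^k)}=k\,2^k(1+2w+\tau)^{k-1}$. By Theorem \ref{thm:main}, the non-orientable gluings of a $2k$-gon, counted by vertices, therefore have generating function
\[(2k-1)!!\sum_{i+j\leq k-1}\frac{2^{i+j+1}\,k!}{i!\,(k-1-i-j)!\,(i+2j+2)!}\,H_{i,j}(N).\]
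For $k=1,2,3$ this equals $N$, $5N^2+4N$ and $22N^3+42N^2+41N$. Adding the orientable gluings gives $N^2+N$, $2N^3+5N^2+5N$ and $5N^4+22N^3+52N^2+41N$, which are the first even moments of the GOE \cite{GJ,Ledoux}.

\end{document}
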